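# The Energy Cost of Fair Sharing in Server Farms with Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large server farm with heterogeneous components that have multiple power modes and are most efficient when full. Jobs cannot migrate, their sizes are unknown, and the offered load is feasible. We ask how closely the farm can approach its fluid relaxation when every job must be served at a rate within a factor $1\pm\delta$ of an equal share. The deviation is measured in lost throughput and excess power, and $h$ is the scale of the farm. Job sizes are assumed to have finite variance and a hazard rate of bounded variation. With equal sharing, the deviation is at least of order $\sqrt h$. With exponential job sizes, the optimal deviation is $\Theta(\sqrt h)$ for every $\delta$. With any other job-size distribution in our class, it is $\Theta(\delta^{-1}\log h)$. The last result holds for every fixed $\delta\in(0,1/2]$ and, when all moments are finite, for $\delta$ proportional to $h^{-\beta}$ with $0<\beta<1/2$.

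**Index Terms.** Server farm; energy efficiency; processor sharing; job-size distribution; optimality gap.

## I. Introduction

A partly loaded server often spends more energy per unit of work than a full one. An efficient server farm would therefore keep each of its components either full or empty. Random departures keep disturbing this arrangement. If jobs cannot be moved, the controller can only refill a partly loaded component or wait for it to drain.

Fu, Wang, Wang and Zukerman [1] modeled such a farm with service rates and power consumption that depend on the number of jobs on each component. They proposed an index policy and analyzed it for exponential job sizes. In their simulations, other job-size distributions changed the energy efficiency by at most $3\%$. This suggests that the exponential case is representative.

The model in [1] fixes the total service rate of a component, but not its division among the jobs. The division has no immediate effect on throughput or power, and for exponential job sizes it has no later effect either. We ask whether it matters for other distributions, and what a farm loses by insisting on nearly equal shares.

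Throughout, components are most efficient when full, the load is feasible, and job sizes have finite variance and a hazard rate of bounded variation. Any number of clusters and job classes is allowed. Our contributions are as follows.

- We prove lower bounds for all policies that do not see job sizes and keep shares within a factor $1\pm\delta$ of equality. The deviation from the relaxation is $\Omega(\sqrt h)$ if job sizes are exponential or $\delta\le h^{-1/2}$. It is $\Omega(\delta^{-1}\log h)$ if $\delta$ is proportional to $h^{-\beta}$ with $0\le\beta<1/2$.

- We construct a policy, *Hazard-Tilted Sharing* (HTS), that attains the second bound for every non-exponential distribution in our class. For $\beta>0$ we require all moments to be finite. The policy never suspends or moves a job, and rejects a job only when all its available components are full.

- We show that $\sqrt h$ is the exact order in the exponential case. Hence, for every fixed $\delta>0$, the exponential distribution is the only one in our class whose optimal deviation is not logarithmic.

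Section II discusses related work. Sections III and IV define the model and the optimization problem. Section V gives the lower bounds, Section VI defines HTS, and Section VII establishes its order optimality. Section VIII concludes. The longer proofs are in the appendices.

## II. Other Related Work

The analysis in [1] builds on the relaxation of Whittle [2], the asymptotic theory of Weber and Weiss [3], and the two-mode server farm of Fu and Moran [4]. It bounds the probability of a fixed deviation of the occupancy proportions by $e^{-sh}$ for some $s>0$. Such a bound does not determine the order of the mean deviation, which is our subject. For restless bandits with a fixed number of states, Gast, Gaujal and Yan [5] obtained exponentially small gaps under non-degeneracy and stability assumptions. Our lower bounds exclude such rates for the farms considered here.

The closest guarantees concern stochastic bin packing with departures, where the cost is the number of non-empty servers. Stolyar [6] proved asymptotic optimality of greedy policies, and Stolyar and Zhong [7] obtained a sublinear gap with a simple randomized policy. Hong, Xie and Wang [8] achieved a gap of $O(\sqrt h)$. These papers allow richer packing constraints than ours, use Markovian job models, and do not control the division of service. Our results show that, in the server farm, assignment alone cannot beat the square-root order, whereas slightly unequal sharing can. A different approach uses predictions of job lifetimes [9], which we do not need.

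Xie, Gurvich and Küçükyavuz [10] proved logarithmic regret for admission control in overloaded loss networks; see also Bray [11]. In those systems, a surplus stream of low-value jobs absorbs the fluctuations. We borrow the idea of a logarithmic reserve of vacancies, but our farm has no surplus traffic. Atar, Mandelbaum and Shaikhet [12] showed that exchanging jobs among server pools can suppress diffusion-scale queues. HTS also controls the total departure rate, but does so inside each component and over an infinite horizon.

Favoring jobs according to their hazard rates is classical in delay minimization [13], [14]. We use hazard rates for a different purpose, namely to make departures track arrivals.

## III. Model

We use the notation of [1] and write $[N]=\{1,\dots,N\}$. Cluster $i\in[I]$ has $hM_i^0$ components, where $h$ is the scaling parameter. There are $J$ components in total. A component of cluster $i$ holds at most $C_i$ jobs. With $n$ jobs, it has service rate $\mu_i(n)$ and power consumption $\varepsilon_i(n)$. Both functions are non-decreasing, with $\mu_i(0)=0<\mu_i(1)$ and $0\le\varepsilon_i(0)<\varepsilon_i(1)$.

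Jobs of class $\ell\in[L]$ arrive in independent Poisson processes of rate $h\lambda_\ell^0$ and may use the clusters in $\mathcal I_\ell$. Let $\lambda=h\sum_\ell\lambda_\ell^0$. Job sizes are independent copies of a variable $S$ with unit mean and distribution $F$. A job is assigned on arrival and stays on its component until completion. It is blocked if and only if all its available components are full. The farm starts empty.

**Definition 1.** For $\delta\in[0,1/2]$, a policy is *$\delta$-fair* if each component of cluster $i$ holding $n$ jobs divides exactly $\mu_i(n)$ among them, and each job receives a rate in
$$\bigl[(1-\delta)\mu_i(n)/n,\ (1+\delta)\mu_i(n)/n\bigr].$$
The policy may be randomized and may use the model parameters and the observed history. It learns the size of a job only at completion. Let $\Phi_\delta$ be the set of these policies.

The case $\delta=0$ is processor sharing. Let $q_i=(\varepsilon_i(C_i)-\varepsilon_i(0))/\mu_i(C_i)$.

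**Condition 1.** For every $i$, we have $C_i\ge2$ and $\varepsilon_i(n)-\varepsilon_i(0)>q_i\mu_i(n)$ for $0<n<C_i$.

This holds in Scenario I of [1], where $\mu_i(n)\propto n$ and $\varepsilon_i(n)-\varepsilon_i(0)\propto\sqrt n$. For linear service rates, the unimodality hypothesis of [1] means that $\varepsilon_i$ is convex. Condition 1 therefore lies outside the scope of the optimality theorem there.

**Condition 2.** $S$ has a density and finite variance, and its hazard rate $r$ has bounded variation on $[0,\infty)$.

We take $r$ right-continuous and write $\bar r=\sup r<\infty$. Examples include Erlang, hyperexponential and lognormal distributions, and Pareto distributions with shape greater than $2$.

We view a component as having $C_i$ *slots*. Since sizes are unknown at assignment, we may give each slot $s$ its own independent list of job sizes, to be used in order. The partial sums form a renewal process. Let $a_s(x)$ and $b_s(x)$ be its age and residual life at $x$, and put
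$$\rho_s(x)=r(a_s(x)),\qquad \Lambda_s(x)=\int_0^x\rho_s(x')\,dx',$$
with $\rho_s=0$ on the negative axis.

The *clock* $x_s(t)$ is the total service delivered to slot $s$ by time $t$. Departures from the slot have compensator $\Lambda_s(x_s(t))$. When listed in order of arrival, the sizes remain i.i.d. and independent of the arrival times; blocked jobs are given independent sizes.

The letters $K$ and $c$ denote positive constants that do not depend on $h$ or on the policy. Their values may change from line to line.

## IV. Optimization Problem

Let $\mathfrak L_T^\phi$ and $\mathfrak E_T^\phi$ be the expected total service rate and power consumption under policy $\phi$, averaged over $[0,T]$. The optimal energy efficiency is
$$e^*(h,\delta)=\sup_{\phi\in\Phi_\delta}\ \liminf_{T\to\infty}\mathfrak L^\phi_T/\mathfrak E^\phi_T .$$

The fluid relaxation assigns flows $\nu_{\ell,i}\ge0$ to the pairs with $i\in\mathcal I_\ell$. With $\nu_i=\sum_\ell\nu_{\ell,i}$, its value is
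$$P^*=\min\Bigl\{\sum_i\bigl(M_i^0\varepsilon_i(0)+q_i\nu_i\bigr):\ \sum_i\nu_{\ell,i}=\lambda_\ell^0,\ \ \nu_i\le M_i^0\mu_i(C_i)\Bigr\}.\tag{1}$$
Thus $hP^*$ is the least power at which all the traffic could be carried in the absence of randomness.

**Condition 3.** Problem (1) is feasible.

No slack or non-degeneracy is required. Define the *deviation* and its optimal value by
$$\Delta_T^\phi=(\lambda-\mathfrak L_T^\phi)+|\mathfrak E_T^\phi-hP^*|,\qquad 
\Delta^*(h,\delta)=\inf_{\phi\in\Phi_\delta}\limsup_{T\to\infty}\Delta_T^\phi .$$
Both terms of $\Delta_T^\phi$ are non-negative. Corollary 2 translates our results on $\Delta^*$ into results on $e^*$.

## V. Relaxation and Lower Bounds

Conditions 1–3 are assumed in this section.

### A. Partly Loaded Components

Let $Y(t)$ be the number of components that are neither empty nor full, and put
$$y_T=1+\frac1T\,\mathbb E\Bigl[\int_0^TY(t)\,dt+\#\{\text{jobs blocked in }[0,T]\}\Bigr].$$
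Let $(p_\ell)$ be optimal Lagrange multipliers for the equality constraints in (1), and let $e_0=\sum_\ell\lambda^0_\ell/P^*$.

**Lemma 1.** Every policy satisfies $y_T\le1+K\Delta^\phi_T$. If $e_0p_\ell<1$ for all $\ell$, then also
$$e_0-\mathfrak L_T^\phi/\mathfrak E_T^\phi\ge c\,(y_T-1)/h .$$

*Proof.* Let $d_\ell$ be $h\lambda_\ell^0$ minus the mean service rate given to class $\ell$. Since sizes have unit mean and are unknown on arrival, $d_\ell$ is at least the blocking rate of class $\ell$.

The mean flows of the policy, divided by $h$, satisfy the capacity constraints in (1). Condition 1 and linear programming duality give
$$\mathfrak E_T^\phi\ge hP^*-\sum_\ell p_\ell d_\ell+\frac cT\,\mathbb E\int_0^TY(t)\,dt .$$
Since $\sum_\ell d_\ell=\lambda-\mathfrak L_T^\phi$, the first claim follows. The same inequality gives
$$e_0\mathfrak E^\phi_T-\mathfrak L^\phi_T\ge\sum_\ell(1-e_0p_\ell)d_\ell+\frac cT\,\mathbb E\int_0^TY(t)\,dt .$$
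Dividing by $\mathfrak E_T^\phi\le Kh$ proves the second claim. ∎

### B. Lower Bounds

**Proposition 1.** Let $\delta'=0$ if $F$ is exponential, and $\delta'=\delta$ otherwise. For every $\phi\in\Phi_\delta$, $T\ge J+2$ and $u\in[1/h,1]$,
$$\bigl(y_T+\delta'hu+\sqrt{hu}\bigr)^2\ \ge\ c\,hu\log\frac1{Ku}.\tag{2}$$

The proposition is proved in Appendix A. The idea is that a burst of arrivals in a window of length $u$ forces the farm to open components or block jobs. Each opened component must later drain through inefficient states.

**Corollary 1.** For large $h$, every $\phi\in\Phi_\delta$ and every $T\ge J+2$, the following hold.

1. If $F$ is exponential or $\delta\le h^{-1/2}$, then $y_T\ge c\sqrt h$.
2. If $\delta=\delta_0h^{-\beta}$ with fixed $\delta_0\in(0,1/2]$ and $\beta\in[0,1/2)$, then $y_T\ge c\,\delta^{-1}\log h$.

*Proof.* In the first case $\delta'hu\le\sqrt{hu}$. Choose a constant $u$ so small that the right side of (2) is at least $9hu$. Then $y_T\ge\sqrt{hu}$.

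In the second case take $u=c_1\log h/(\delta^2h)$. For large $h$, (2) gives
$$\frac{y_T}{\sqrt{hu}}+\sqrt{c_1\log h}+1\ \ge\ \sqrt{\tfrac c2(1-2\beta)\log h}.$$
A sufficiently small constant $c_1$ proves the claim. ∎

## VI. Hazard-Tilted Sharing (HTS)

In this section $F$ is not exponential and $\delta>0$. The policy has a small constant $\eta_0$ and a large constant $k$, both chosen in Appendix B. Let
$$B=\lceil k\,\delta^{-1}\log h\rceil .$$

### A. Assignment

Fix an optimal solution of (1). Each arriving job of class $\ell$ is independently given the *home cluster* $i$ with probability $\nu_{\ell,i}/\lambda_\ell^0$.

Time is divided into cycles of length $h^3$. At the start of a cycle, all components are *inactive*. Consider a cluster with $\nu_i>0$, omit the subscript $i$, and put
$$\hat\lambda=h\nu_i,\qquad v=\mu(C)/C,\qquad \bar m=\lfloor(\hat\lambda-B)/\mu(C)\rfloor .$$
At each of the times $1,2,\dots,\bar m$ of the cycle, one more component of this cluster becomes *active*, in a fixed order. Activity is only a label: inactive components still serve their jobs. Clusters with $\nu_i=0$ have no active components.

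A *vacancy* is an empty slot of an active component. An arriving job takes the oldest vacancy in its home cluster. If there is none, it takes the first empty slot on any available component. It is blocked only if no such slot exists.

Let $H(t)$ be the number of vacancies in the cluster. The cluster keeps a control variable $\theta(t)$, which is zero at the start of each cycle and obeys
$$\theta'(t)=\begin{cases}-\gamma,&H(t)\ge B,\\ \gamma,&H(t)<B\text{ and }\theta(t)<0,\\0,&\text{otherwise,}\end{cases}\qquad \gamma=\frac{\delta v}{4\bar r}.\tag{3}$$
Put $\eta=\eta_0\delta$. The cluster *fails* when $H\ge2B$ or $\theta=-\eta$. Its components then become inactive for the rest of the cycle.

### B. Sharing

For $w\in(0,1]$, define the recent mean hazard of a slot by
$$\Psi_s(x)=\frac1w\int_{x-w}^x\rho_s(x')\,dx' .$$
It takes values in $[0,\bar r]$ and has Lipschitz constant $\bar r/w$.

Let $\mathbb E_\pi$ denote expectation when the slots carry independent, two-sided stationary renewal processes. The stationary age has density $1-F$, which is everywhere positive because $r$ is bounded. Hence $\rho_1(0)$ has mean $1$, and it is constant only if $F$ is exponential. Define
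$$\kappa=\mathbb E_\pi\bigl[(\Psi_1(0)-\Psi_2(0))(\rho_1(0)-\rho_2(0))\bigr].$$
As $w\downarrow0$, bounded convergence gives $\kappa\to2\operatorname{Var}_\pi\rho_1(0)>0$. Fix $w$ with $\kappa>0$, and require $\eta_0\le w/(8\bar r)$. This is the only place where non-exponentiality is used.

Number the slots of each active component $1,\dots,C$. Define its *offset* and *reference clocks* by
$$o=\theta\,[\Psi_1(x_1)-\Psi_2(x_2)],\qquad \bar x_1=x_1-o,\quad \bar x_2=x_2+o,\quad \bar x_s=x_s\ \ (s\ge3).\tag{4}$$
While an active component is full, it divides its service so that all its reference clocks advance at rate $v$. All other components share equally.

**Lemma 2.** HTS is well defined and belongs to $\Phi_\delta$.

*Proof.* Given $\theta$ and the reference clocks, the offset solves
$$o=\theta\,[\Psi_1(\bar x_1+o)-\Psi_2(\bar x_2-o)].\tag{5}$$
Since $\eta\bar r/w\le\delta/8$, the right side is a contraction in $o$. The solution is therefore unique and Lipschitz in time. While the component is full,
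$$|o'|\le\gamma\bar r+\tfrac\delta8(2v+2|o'|)$$
almost everywhere, so $|o'|\le\delta v$.

Slots 1 and 2 receive rates $v+o'$ and $v-o'$, and the other slots receive $v$. All clocks increase, so (5) uses only service that has already been delivered. ∎

**Remark.** Changing $\theta$ changes the mean departure rate by about $\kappa\theta'$ per component, with no change in power or total service rate. Rule (3) uses this effect to restrain $H$. The fluctuations are then stored in the residual work of the jobs, which shifts by about $\kappa\theta$ per component. Lemmas 5 and 6 make these statements precise.

## VII. Order Optimality

**Proposition 2.** Assume Conditions 1–3, and let $F$ be non-exponential. Let $\delta=\delta_0h^{-\beta}$ with fixed $\delta_0\in(0,1/2]$ and $\beta\in[0,1/2)$. If $\beta>0$, assume that all moments of $S$ are finite. Then, for suitable $\eta_0$ and $k$ and all large $h$,
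$$\limsup_{T\to\infty}\Delta_T^{\rm HTS}\le K\delta^{-1}\log h .$$

The proposition is proved in Appendix B.

**Proposition 3.** Under Conditions 1 and 3, if $F$ is exponential, then $\Delta^*(h,0)\le K\sqrt h$.

The proposition is proved in Appendix C. Combining Propositions 2 and 3 with Lemma 1 and Corollary 1 gives the main result.

**Theorem 1.** Assume Conditions 1–3, and let $h\to\infty$.

1. Let $F$ be non-exponential and $\delta=\delta_0h^{-\beta}$, with fixed $\delta_0\in(0,1/2]$ and $\beta\in[0,1/2)$. If $\beta>0$, assume that all moments of $S$ are finite. Then
$$\Delta^*(h,\delta)=\Theta(\delta^{-1}\log h).$$
2. If $F$ is exponential, then $\Delta^*(h,\delta)=\Theta(\sqrt h)$, uniformly in $\delta\in[0,1/2]$.
3. If $\delta\le h^{-1/2}$, then $\Delta^*(h,\delta)=\Omega(\sqrt h)$.

**Corollary 2.** If in addition $e_0p_\ell<1$ for all $\ell$, the conclusions of Theorem 1 also hold for $h\,(e_0-e^*(h,\delta))$. In particular, for fixed $\delta\in(0,1/2]$,
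$$e_0-e^*(h,\delta)=\begin{cases}\Theta(h^{-1/2}),&F\text{ exponential},\\ \Theta(h^{-1}\log h),&\text{otherwise.}\end{cases}$$

*Proof.* The lower bounds follow from Lemma 1 and Corollary 1. For the upper bounds, $\Delta_T^\phi\le hP^*/2$ implies $|\mathfrak L_T^\phi/\mathfrak E_T^\phi-e_0|\le K\Delta_T^\phi/h$. ∎

The extra hypothesis says that shedding traffic would reduce the efficiency of the relaxed farm. It holds when idle power is large enough, because adding a constant to $\varepsilon_i$ lowers $e_0$ and leaves the multipliers unchanged. For a single cluster, $\varepsilon_1(0)>0$ suffices.

**Remark.** Part 3 of Theorem 1 applies to every assignment policy run with processor sharing, including the index policy of [1] with any tie-breaking rule. For non-exponential distributions in our class with all moments finite, parts 1 and 3 show that $\beta=1/2$ is the exact threshold for beating the square-root order.

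## VIII. Conclusions

Under Conditions 1–3, equal sharing costs at least order $\sqrt h$ in lost throughput and excess power. Any fixed tolerance for unequal shares reduces the optimal cost to order $\log h$, unless job sizes are exponential. When all moments are finite, the product of the tolerance and the optimal cost remains of order $\log h$ for tolerances $\delta_0h^{-\beta}$ with $\beta<1/2$.

Deterministic and infinite-variance job sizes, both simulated in [1], fall outside Condition 2. We have not proved a matching upper bound in part 3 of Theorem 1 for non-exponential sizes. Our results are asymptotic, and we have not optimized the constants or evaluated HTS at practical scales.

## Appendix A: Proof of Proposition 1

Write $y=y_T$ and $z=y+\delta'hu+\sqrt{hu}$. Let $t$ be uniform on $[0,T-1]$ and independent of the farm.

An *opening* is a transition of a component from zero jobs to one, and a *closing* is the reverse. A component with one job is counted by $Y$ and closes at rate at most $K$. Openings exceed closings by at most $J\le T$. Hence the expected numbers of openings, closings and blocked jobs in $(t,t+u]$ are at most $Kyu$. Also $\mathbb EY(t+\xi)\le Ky$ for $0\le\xi\le u$.

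Let $O$ be the total number of openings and blocked jobs in $(t,t+u]$. Let $A(\xi)$ and $D(\xi)$ count arrivals and departures in $(t,t+\xi]$. Let $Z(\xi)$ count the slots that are empty at time $t+\xi$ and belong to components that were non-empty at some time in $[t,t+\xi]$. A component contributing to $Z(\xi)$ is partly loaded or has had a closing. Therefore
$$\mathbb EZ(\xi)\le Ky,\qquad \mathbb EO\le Kyu.\tag{6}$$
Counting slots gives
$$|Z(\xi)-Z(0)-D(\xi)+A(\xi)|\le KO .$$

Write $D=\Gamma+X$, where $\Gamma$ is the compensator of $D$. The martingale $X$ satisfies $\mathbb EX(\xi)^2\le Khu$. Define
$$\Gamma^0(\xi)=\sum_s\bigl[\Lambda_s(x_s(t)+v_s\xi)-\Lambda_s(x_s(t))\bigr].$$
The sum is over all slots of the components that are non-empty at time $t$, and $v_s=\mu_i(C_i)/C_i$ for a slot in cluster $i$.

Each $\Lambda_s$ is $\bar r$-Lipschitz. A slot in the sum is served at a rate within $\delta v_s$ of $v_s$ whenever its component is full. At most $O$ other components give service in the window. Thus
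$$|\Gamma(\xi)-\Gamma^0(\xi)|\le K\Bigl(\delta'hu+O+\int_0^\xi Z\Bigr).$$
For exponential sizes, $\Lambda_s(x)=x$, so only the total rate of each component matters. This justifies $\delta'=0$ in that case. Combining these estimates,
$$|Z(\xi)-Z(0)-\Gamma^0(\xi)-X(\xi)+A(\xi)|\le K\Bigl(\delta'hu+O+\int_0^\xi Z\Bigr).\tag{7}$$
Since $A(\xi)$ is Poisson with mean $\lambda\xi$, (6) and (7) imply
$$\mathbb E|\Gamma^0(\xi)-\lambda\xi|\le Kz.\tag{8}$$

Now fix $K_1\ge1$. Let $\mathbb Q$ be the law obtained by multiplying all arrival rates in $(t,t+u]$ by $1+K_1z/(\lambda u)$, with the same policy. The variables $Z(0)$ and $\Gamma^0$ depend only on the history up to $t$ and on the lists of sizes, so their laws are unchanged. The process $X$ is still a martingale with the same variance bound.

On the event $\{O\le z\}$, (7) gives
$$Z(\xi)\le U(\xi)-K_1z\,\xi/u+K\int_0^\xi Z,$$
where
$$U(\xi)=Z(0)+|\Gamma^0(\xi)-\lambda\xi|+|X(\xi)|+|A(\xi)-\mathbb E_{\mathbb Q}A(\xi)|+Kz .$$
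Gronwall's inequality gives $\int_0^uZ\le K\int_0^uU$. Since $Z(u)\ge0$, it follows that on this event
$$K_1z\le U(u)+K\int_0^uU .$$

By (6), (8) and $z\ge1$, we have $\mathbb E_{\mathbb Q}U(\xi)\le K\sqrt{K_1}\,z$, with $K$ independent of $K_1$. For a large constant $K_1$, Markov's inequality therefore gives $\mathbb Q(O>z)\ge1/2$. Under the original law, (6) gives $\mathbb P(O>z)\le Ku$.

The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is
$$\mathcal H=(\lambda u+K_1z)\log\Bigl(1+\frac{K_1z}{\lambda u}\Bigr)-K_1z\le\frac{K_1^2z^2}{\lambda u}.$$
The data-processing inequality gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathcal H+\log2$ for every event $E$. Taking $E=\{O>z\}$ proves (2). ∎

## Appendix B: Proof of Proposition 2

Fix a cluster with $\nu_i>0$ and a cycle, and measure time from the start of the cycle. Statements about all times refer to the cycle up to and including its failure time, if any. The number of active components is then $m(t)=\min\{\lfloor t\rfloor,\bar m\}$.

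For a time interval, let $A$ count the arrivals with this home cluster, and let $D$ count the departures from its active components. Their intensities are $\hat\lambda$ and
$$g(t)=\sum_{s\text{ active}}x_s'(t)\,\rho_s(x_s(t)).$$

We choose $\eta_0$, then a tolerance $\sigma>0$, and finally $k$. In Lemmas 3–7, $K$ is independent of all three. An event holds *with high probability* (w.h.p.) if its complement has probability at most $h^{K-ck}$ for large $h$, uniformly over cycles. Here $c$ may depend on $\eta_0$ and $\sigma$, but not on $k$.

Put
$$\chi=\frac{\kappa\gamma}{\mu(C)},\qquad \tau=\frac hB,\qquad \iota=\frac{1-2\beta}3,\qquad \zeta=h^{\iota+\beta-1}\log^2h .$$
The number $\chi$ is a fixed multiple of $\delta$. Since $\kappa\le2\bar r$, we have $\chi\le1/8$.

We use the renewal theorem in total variation [15, Ch. 10]. Consider a renewal process with a point at $0$. Let $\mathrm{tv}(x)$ be the supremum, over $x'\ge x$, of the total variation distance between the law of its age and residual life at $x'$ and the stationary law. If $F$ has a density and finite mean, then $\mathrm{tv}(x)\to0$. If all moments are also finite, then $\mathrm{tv}(x)=O(x^{-q})$ for every $q$.

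We can therefore choose $R\ge1$ and $W$ with $vW>R+4$ such that, for large $h$,
$$\mathbb E[S^2;S>R]\le\sigma\delta,\qquad R\,\mathrm{tv}(vW-R-4)\le\sigma\delta.\tag{9}$$
For $\beta=0$, take large constants. For $\beta>0$, take $R=h^{\iota/2}$ and $W=h^\iota$. In both cases, for large $h$,
$$R\le\min\{\tau,h^{\iota/2}\},\qquad W\le h^\iota,\qquad R\zeta=o(\delta),\qquad R(B+W)=o(\delta h).\tag{10}$$

### A. Concentration of Counts and Work

**Lemma 3.** The following hold w.h.p.

(a) On every interval, each count $N\in\{A,D\}$ and its integrated intensity $\Gamma$ satisfy
$$|N-\Gamma|\le(\chi\Gamma+B)/100 .$$
On every interval of length $u$, also $A\ge(\hat\lambda-B/4)u-\sigma\delta h$.

(b) Any $n$ jobs placed consecutively in the active components satisfy
$$\sum(S\wedge\tau)\ge\bigl(1-B/(4\hat\lambda)\bigr)n-\sigma\delta h .$$

(c) At all times, the jobs in the farm satisfy $\sum(S\wedge\tau)\mathbf 1\{S>R\}\le K\sigma\delta h$.

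*Proof.* (a) From a fixed starting time, $\exp(\alpha N-(e^\alpha-1)\Gamma)$ is a supermartingale. For $0<|\alpha|\le1$, the probability that $\operatorname{sign}(\alpha)(N-\Gamma)$ ever exceeds $|\alpha|\Gamma+x$ is thus at most $e^{-|\alpha|x}$.

Apply this with $\alpha=\pm\chi/100$ and $x=B/200$. For the last claim, use $\alpha=-B/(4\hat\lambda)$ and $x=\sigma\delta h/2$. In each case $|\alpha|x\ge ck\log h$. Take a union bound over starting times on a grid of mesh $1/h$. Other starting times follow by monotonicity, since $\Gamma$ changes by at most $K$ between grid points.

(b) The sizes are i.i.d., and finite variance gives
$$\mathbb E(S\wedge\tau)=1-o(1/\tau)\ge1-B/(8\hat\lambda).$$
A sum of independent non-negative variables $X_j$ falls below its mean by $x$ with probability at most $\exp(-x^2/(2\sum_j\mathbb EX_j^2))$ [16]. The probability of a violation for a given block of $n$ jobs is therefore at most
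$$\exp\Bigl(-\frac{(nB/(8\hat\lambda)+\sigma\delta h)^2}{2n\,\mathbb ES^2}\Bigr)\le h^{-ck}.$$
W.h.p. at most $h^5$ jobs arrive in the cycle, so a union bound applies.

(c) Every job is served at rate at least $v_0=\min_{i,n\ge1}\mu_i(n)/(2n)$. A job present during $[t,t+1]$ must therefore have arrived in $[t-S/v_0,t+1]$.

Sum $(S\wedge\tau)\mathbf 1\{S>R\}$ over all arrivals with this property. This is a sum over a Poisson process, with terms at most $\tau$. By (9), its mean is at most
$$\lambda\,\mathbb E[(1+S/v_0)S;\,S>R]\le K_2\sigma\delta h$$
for a constant $K_2$. Its exponential moment at $1/\tau$ shows that it exceeds $3K_2\sigma\delta h$ with probability at most $e^{-K_2\sigma\delta B}$. Take a union bound over integer $t$. ∎

### B. Local Equilibrium

A *local functional* $f(\mathbf x)$, $\mathbf x\in\mathbb R^C$, is a fixed measurable function of the paths $(a_s,b_s)(x_s+x')$, $|x'|\le2$, $s\in[C]$. It may depend on $h$. Write $f_j$ for its value on component $j$, and $\|\cdot\|$ for the maximum norm.

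**Lemma 4.** Let $f$ be a local functional with $|f|\le KR$. Then w.h.p., at all times,
$$\sum_{j\le m(t)}f_j(\bar{\mathbf x}_j(t))\le m(t)\,\mathbb E_\pi\sup_{\|\mathbf x\|\le\zeta}f(\mathbf x)+K\sigma\delta h .$$

*Proof.* Let $t_0+W$ be the last multiple of $1/h$ not exceeding $t$. At most $W+2$ components are activated in $(t_0,t]$, and by (10) they contribute $o(\delta h)$. This also settles the case $t_0<0$. Consider the components already active at $t_0$.

There are fewer than $2B$ vacancies before failure, and home jobs take the oldest one. By Lemma 3(a), each vacancy therefore lasts at most $3B/\hat\lambda$. Each component has departure intensity at most $K$. Poisson tail bounds and a union bound show that, w.h.p., every component has at most $Kh^\iota$ vacancies during every interval of length $W+1$.

Thus each component is not full for at most $Kh^\iota B/h$ time units in $[t_0,t]$. Its reference clocks are $K$-Lipschitz and advance at rate $v$ while it is full. For large $h$ we obtain
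$$|\bar x_s(t)-\bar x_s(t_0)-vW|\le\zeta .$$
Consequently $f_j(\bar{\mathbf x}_j(t))$ is at most
$$f_j^+=\sup_{\|\mathbf x\|\le\zeta}f_j\bigl(\bar{\mathbf x}_j(t_0)+vW\mathbf 1+\mathbf x\bigr).$$

By Lemma 3(c), at most $K\sigma\delta h/R$ components hold a job of size greater than $R$ at time $t_0$. They contribute an error of at most $K\sigma\delta h$.

For the other components, condition on the history up to $t_0$ and on the sizes of the jobs then in service. The unused parts of the lists remain independent and i.i.d. In each slot, the unused list starts at a renewal point no later than $\bar x_s(t_0)+R+1$. The variable $f_j^+$ depends only on the paths from $\bar x_s(t_0)+vW-3$ onward.

These variables are therefore conditionally independent. By (9), their conditional means are within $K\sigma\delta$ of the stationary mean. Hoeffding's inequality bounds the probability that their sum exceeds its conditional mean by $\sigma\delta h$ by
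$$\exp(-c\delta^2h/R^2)\le\exp(-ch^{2\iota}).$$
A union bound over the grid completes the proof. ∎

### C. Departure Rate and Stored Work

**Lemma 5.** If $\eta_0$ and $\sigma$ are small enough, then w.h.p., for almost every $t$,
$$\bigl|g(t)-m(t)(\mu(C)+\kappa\theta'(t))\bigr|\le\chi\hat\lambda/8 .$$

*Proof.* By (4), $o'=\theta'(\Psi_1-\Psi_2)+O(\eta)$. Fewer than $2B$ active components are not full, so
$$g(t)=\sum_{j\le m(t)}\Bigl[v\sum_s\rho_s+\theta'(\Psi_1-\Psi_2)(\rho_1-\rho_2)\Bigr]+O(\eta h+B).\tag{11}$$
The functions in (11) are evaluated at the actual clocks, which are within $\eta\bar r$ of the reference clocks.

The stationary expected oscillation of $\rho_s$ on $[-x,x]$ is at most $Kx$. Indeed, this interval contains a renewal with probability at most $2x$. Otherwise the oscillation is bounded by the variation of $r$ on $[a_s(0)-x,a_s(0)+x]$. Since $a_s(0)$ has density at most $1$, that variation has mean at most $2x$ times the total variation of $r$.

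As $\Psi_s$ is bounded and Lipschitz, the same oscillation bound holds for $(\Psi_1-\Psi_2)(\rho_1-\rho_2)$. Apply Lemma 4 to the suprema of
$$\pm\sum_s\rho_s\qquad\text{and}\qquad\pm(\Psi_1-\Psi_2)(\rho_1-\rho_2)$$
over shifts of size at most $\eta\bar r$. Before taking suprema, their stationary means are $\pm C$ and $\pm\kappa$. The total error in (11) is at most $K(\eta_0+\sigma)\delta h+o(\delta h)$. This proves the claim, since $\chi\hat\lambda$ is a fixed multiple of $\delta h$. ∎

Let $V(t)$ be the sum of $(S\wedge\tau-\text{attained service})^+$ over the jobs on active components. Put $\bar b=\mathbb ES^2/2$.

**Lemma 6.** If $\eta_0$ is small enough, then w.h.p., at all times,
$$\begin{aligned}
V(t)&\ge m(t)\,C\bar b-K\sigma\delta h&&\text{if }\theta(t)=0,\\
V(t)&\le m(t)\,(C\bar b-\kappa\eta/2)+K\sigma\delta h&&\text{if }\theta(t)=-\eta .
\end{aligned}$$

*Proof.* When $\theta=0$, the actual and reference clocks agree. Put
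$$f(\mathbf x)=\sum_sb_s(x_s)\,\mathbf 1\{a_s(x_s)+b_s(x_s)\le R\}.$$
Then $V(t)\ge\sum_jf_j(\bar{\mathbf x}_j(t))-RH(t)$. A stationary slot has a renewal in $[-\zeta,\zeta]$ with probability at most $2\zeta$. Hence
$$\mathbb E_\pi\inf_{\|\mathbf x\|\le\zeta}f(\mathbf x)\ge\tfrac C2\,\mathbb E[S^2;S\le R]-KR\zeta .$$
Lemma 4 applied to $-f$, together with (9) and (10), gives the first inequality.

For the second, we need an identity. If $\vartheta$ is a bounded stopping time of a stationary slot, then
$$\mathbb E_\pi b_s(\vartheta)=\bar b+\mathbb E_\pi\int_0^\vartheta(\rho_s(x)-1)\,dx.\tag{12}$$
To see this, fix a constant $x_0$ below both $0$ and $\vartheta$. The first renewal after $\vartheta$ equals the first renewal after $x_0$, plus one further gap for each renewal in $(x_0,\vartheta]$. By Wald's identity, these gaps have expected total equal to their expected number, which is $\mathbb E_\pi\int_{x_0}^\vartheta\rho_s$. Subtracting the same identity for $\vartheta=0$ gives (12).

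Let $o(\mathbf x)$ solve (5) with $\theta=-\eta$ and reference clocks $\mathbf x$. Put $o_1=o$, $o_2=-o$, and $o_s=0$ for $s\ge3$. The contraction estimate gives $|o(\mathbf x)-o(\mathbf 0)|\le\|\mathbf x\|$. Now take
$$f(\mathbf x)=\sum_sR\wedge b_s(x_s+o_s(\mathbf x)).$$
When $\theta(t)=-\eta$, Lemma 3(c) gives $V(t)\le\sum_jf_j(\bar{\mathbf x}_j(t))+K\sigma\delta h$. Since $x+b_s(x)$ is non-decreasing,
$$\sup_{\|\mathbf x\|\le\zeta}f(\mathbf x)\le\sum_s\bigl[b_s(o_s(\mathbf 0)+2\zeta)+4\zeta\bigr].$$

The number $o(\mathbf 0)$ is the zero of the continuous, strictly increasing function
$$x\mapsto x+\eta[\Psi_1(x)-\Psi_2(-x)].$$
Thus $o_s(\mathbf 0)$ is a bounded stopping time for slot $s$, once the filtration is enlarged by the other, independent slots. Applying (12) and using $o_1+o_2=0$,
$$\mathbb E_\pi\sup_{\|\mathbf x\|\le\zeta}f(\mathbf x)\le C\bar b+K\zeta+\mathbb E_\pi\Bigl[\int_0^{o(\mathbf 0)}\rho_1+\int_0^{-o(\mathbf 0)}\rho_2\Bigr].$$

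As $\eta\to0$, the ratio $o(\mathbf 0)/\eta$ is bounded and tends to $-(\Psi_1(0)-\Psi_2(0))$. Each $\rho_s$ is almost surely continuous at $0$. The last expectation, divided by $\eta$, therefore tends to $-\kappa$. For small $\eta_0$ it is at most $-\kappa\eta/2$, and Lemma 4 completes the proof. ∎

### D. Failures Are Rare

**Lemma 7.** For suitable $\eta_0$ and $\sigma$, w.h.p. the cluster does not fail during the cycle.

*Proof.* Work on the events of Lemmas 3, 5 and 6, with $h$ large. Call $t$ *early* if $m(t)\mu(C)\le(1-\chi/4)\hat\lambda$. Since $m(t)\mu(C)\le\hat\lambda$ always, Lemma 5 gives
$$\begin{aligned}
g&\le(1-\chi/8)\hat\lambda&&\text{if }\theta'=-\gamma,\text{ or if }\theta'=0\text{ and }t\text{ is early},\\
(1+\chi/2)\hat\lambda\le g&\le(1+9\chi/8)\hat\lambda&&\text{if }\theta'=\gamma\text{ and }t\text{ is not early}.
\end{aligned}\tag{13}$$

On an interval of length $u$ throughout which $H>0$, every home job fills a vacancy. The increase of $H$ is then at most $D-A+C(u+1)$. By Lemma 3(a), this increase is at most
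$$B/10\qquad\text{or}\qquad \tfrac32\chi\hat\lambda u+B/10,\tag{14}$$
according as the first or the second line of (13) applies throughout. Upward jumps of $H$ are at most $C$.

*Step 1: the number of vacancies stays below $2B$.* Until $H$ first reaches $B$, we have $\theta=0$. By (14), $H$ cannot climb from at most $C$ to $B$ at early times. So $H<B$ and $\theta=0$ at all early times.

Every period with $H\ge B$ starts at a level at most $B+C$ and has $\theta'=-\gamma$. By (14), $H$ does not reach $2B$.

Suppose now that $\theta$ first reaches $-\eta$ at time $t_1$. Let $t_0$ be its last previous zero. By (3), $H\ge B$ at $t_0$ and just before $t_1$. In particular, $t_0$ is not early.

*Step 2: during $(t_0,t_1]$, the active components receive at least as many jobs as there are home arrivals.* This interval consists of periods with $H\ge B$ and complete excursions of $H$ below $B$. All home jobs are placed in active components while $H>0$. It therefore suffices to consider an excursion that reaches zero.

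Let its length be $u$. Throughout it, $\theta'=\gamma$. After its last visit to zero, $H$ climbs from at most $C$ to at least $B$. Hence (14) gives $\chi\hat\lambda u\ge B/2$. Over the whole excursion, (13) and Lemma 3(a) give
$$D-A\ge\chi\hat\lambda u/4-B/50\ge C .$$
The value of $H$ increases by at most $C$ between the ends of the excursion. So at least $D-C\ge A$ jobs are placed in active components during it.

*Step 3: work balance.* The active components serve at total rate at most $\hat\lambda-B$, and activations cannot decrease $V$. Step 2 and Lemma 3(a),(b) give
$$V(t_1)-V(t_0)\ge\tfrac B2(t_1-t_0)-2\sigma\delta h .$$
On the other hand, $m(t_1)-m(t_0)\le t_1-t_0+1$ and $m(t_1)\ge\hat\lambda/(2\mu(C))$. Lemma 6 gives
$$V(t_1)-V(t_0)\le C\bar b\,(t_1-t_0+1)-\frac{\kappa\eta_0\,\delta\hat\lambda}{4\mu(C)}+K\sigma\delta h .$$
For large $h$, we have $B/2\ge C\bar b$, and $\delta h\to\infty$. The two bounds are therefore incompatible if $\sigma$ is sufficiently small relative to $\eta_0$. ∎

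### E. Completion of the Proof

Choose $k$ so large that each cluster fails in a given cycle with probability at most $1/h$. Activation takes $O(h)$ of the $h^3$ time units in a cycle. After activation and before failure, all but $2B$ of the $\bar m$ active components are full.

Let $X_i$ be the expected service rate of the full active components of cluster $i$, averaged over $[0,T]$. For large $T$, the preceding facts give
$$h\nu_i-KB\le X_i\le h\nu_i.\tag{15}$$
Since $\mathfrak L_T\le\lambda=h\sum_i\nu_i$, we obtain $\lambda-\mathfrak L_T\le KB$. Moreover, all other components together have mean service rate at most $KB$.

Each non-empty component serves at rate at least $\min_i\mu_i(1)$. So on average at most $KB$ of these other components are non-empty. Hence
$$\mathfrak E_T=h\sum_iM_i^0\varepsilon_i(0)+\sum_iq_iX_i+O(B)=hP^*+O(B).$$
Thus $\Delta_T^{\rm HTS}=O(B)=O(\delta^{-1}\log h)$. ∎

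## Appendix C: Proof of Proposition 3

Use the assignment rule of Section VI-A with $B=\lceil\sqrt h\,\rceil$. Keep $\bar m$ components permanently active in each cluster with $\nu_i>0$, and share service equally.

With exponential sizes, $H$ increases by one at rate at most $\hat\lambda-B$. When positive, it decreases by one at rate at least $\hat\lambda$. It is therefore dominated by an $M/M/1$ queue with these rates, whose long-run mean is at most $\hat\lambda/B=O(B)$.

This gives (15), and the argument following (15) yields $\limsup_T\Delta_T=O(\sqrt h)$. ∎
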